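\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Shr}{Shr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Onset and Rate of Local Linear Convergence of ISTA and FISTA\\ on the LASSO Problem without Strict Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ISTA and FISTA are known to converge linearly on the LASSO problem, from some unspecified pass onward, if the solution is unique and strictly complementary. We drop the second hypothesis and determine, up to absolute constants, how late the linear stage can begin. Let $Q$ be the initial distance divided by a dual margin, and let $\kappa$ be a local condition number. The worst case is $\min\{Q^2,Q\sqrt\kappa\}$ passes for ISTA and $\min\{Q,(Q\sqrt\kappa)^{2/3}\}$ passes for FISTA. Afterwards the errors are $O(\rho^k)$ and $O(\rho^{k/4})$ respectively, where $\rho=1-1/\kappa$. The FISTA rate $\rho^{k/2}$ of the strictly complementary case fails in general. The exponent $1/4$ is optimal for the generalized LASSO, which our theorems also cover.
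\end{abstract}

\section{Introduction}
Least squares with an $l_1$ penalty is a basic model for sparse estimation in statistics and signal processing. We consider it in the form
\begin{equation}\label{lasso}
\min_{x\in\R^n} F(x)=\tfrac12\|Ax-b\|^2+\lambda\|Tx\|_1 ,
\end{equation}
with a nonzero matrix $A\in\R^{m\times n}$, a vector $b$ and a weight $\lambda>0$. Our main interest is $T=I$, the LASSO problem \cite{T96}. An arbitrary matrix $T$ gives the generalized LASSO \cite{TT11} and causes no extra work.

Two standard methods for \eqref{lasso} are the iterative shrinkage thresholding algorithm ISTA \cite{DDD04} and its accelerated form FISTA \cite{BT09}. Tao, Boley and Zhang \cite{TBZ15} wrote both as matrix recurrences for $T=I$. They proved that if the solution is unique and strictly complementary, then each iteration eventually enters a regime of linear convergence. The asymptotic factor is a spectral radius $\rho$ for ISTA and $\rho^{1/2}$ for FISTA. This theorem does not bound the pass at which the final regime begins, although most of the work in their experiments with ISTA is done before that pass. It also does not cover degenerate solutions.

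Both issues have been studied. For ISTA, linear convergence holds with no extra hypothesis; see \cite{BL08,BLN18} and the references there. Identification bounds for ISTA that are quadratic in the ratio $Q$ of the initial distance to the dual margin appear in \cite{HYZ08} and \cite[Proposition 3.6]{LFP17}. The logarithmic bound of \cite{NSH19} needs a strongly convex smooth part, which excludes $m<n$. Sun et al.\ \cite{SJNS19} bound the identification time of several methods, FISTA among them, through the convergence rate of their iterates. D\'iaz et al.\ \cite{DILY26} treat degenerate primal-dual problems. Johnstone and Moulin \cite{JM17} prove finite identification without strict complementarity for the FISTA variant of \cite{CD15}; they note that the bounds their method can give look pessimistic, and leave tighter ones aside. Linear rates for FISTA or this variant are known under nondegeneracy \cite{TBZ15,LFP17,JM17} or strong convexity \cite{LSY24,BCL23}. The rates obtained in \cite{ADLR24} under quadratic growth alone are polynomial.

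Here we assume only that the solution is unique, and we study the original FISTA, without restart. Let $\kappa$ be the condition number of the problem on its critical cone and let $\rho=1-1/\kappa$. Under strict complementarity this is the $\rho$ of \cite{TBZ15}. We prove nonasymptotic error bounds, with explicit constants that do not depend on the dimension, which can be summarized as follows.
\begin{center}
\begin{tabular}{@{}lccc@{}}\toprule
 & order of the onset & linear factor & factor if strictly complementary\\ \midrule
ISTA & $\min\{Q^2,\;Q\sqrt\kappa\}$ & $\rho$ & $\rho$\\
FISTA & $\min\{Q,\;(Q\sqrt\kappa)^{2/3}\}$ & $\rho^{1/4}$ & $\rho^{1/2}$\\ \bottomrule
\end{tabular}
\end{center}
Both onset bounds are attained, up to absolute constants, by LASSO problems in four variables. The factor $\rho^{1/2}$ fails on a degenerate LASSO problem, and the exponent $1/4$ cannot be increased for the class \eqref{lasso}. The term $Q^2$ and the factors $\rho$ and $\rho^{1/2}$ are essentially known, and the term $Q$ follows quickly from the estimates in \cite{BT09}. To our knowledge the onset terms containing $\kappa$, the fourth root, and the lower bounds are new.

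We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|u\|_H^2=u^\tr Hu$ for positive semidefinite $H$. The shrinkage operator is $\Shr_l(w)=\sign(w)\max\{|w|-l,0\}$.

Section \ref{sec:prelim} defines the parameters. Section \ref{sec:aux} introduces two quantities that decrease along the iteration, and Section \ref{sec:regimes} uses them to bound the length of the initial regime. The main theorems are in Section \ref{sec:linear}. Section \ref{sec:accel} compares the two methods, and Section \ref{sec:examples} contains the examples that give the lower bounds.

\section{Preliminaries}\label{sec:prelim}
\subsection{Optimality condition and margin}
Put $L=\|A^\tr A\|$ and $H=A^\tr A/L$. Let $B$ be any matrix with $B^\tr B=I-H$, so that
\begin{equation}\label{pyth}
\|u\|^2=\|u\|_H^2+\|Bu\|^2 .
\end{equation}
A point $x^*$ solves \eqref{lasso} if and only if there is a vector $\nu$ with
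\[
A^\tr(b-Ax^*)=\lambda T^\tr\nu,\qquad \|\nu\|_\infty\le1,\qquad \ip{\nu}{Tx^*}=\|Tx^*\|_1 .
\]
Fix such a pair. Expanding the square gives
\[
\phi(u):=\frac{F(x^*+u)-F(x^*)}{L}=\tfrac12\|u\|_H^2+h(u),
\]
where
\[
h(u)=\frac\lambda L\bigl(\|T(x^*+u)\|_1-\ip{\nu}{T(x^*+u)}\bigr).
\]
The function $h$ is convex, piecewise affine and nonnegative, and $h(0)=0$. Let $\Dc=\{u:h(u)=0\}$. For $T=I$, we have $x-x^*\in\Dc$ exactly when
\begin{equation}\label{face}
x_i=0\ \text{ whenever }|\nu_i|<1,\qquad \nu_ix_i\ge0\ \text{ whenever }|\nu_i|=1 .
\end{equation}

\begin{lemma}\label{lem:margin}
There is a $\delta>0$ such that $h(u)\ge\delta\dist(u,\Dc)$ for all $u$. For $T=I$ one may take
\begin{equation}\label{delta}
\delta=\frac\lambda L\min\Bigl(\{1\}\cup\{1-|\nu_i|:\ |\nu_i|<1\}\Bigr).
\end{equation}
For any such $\delta$, if $u\notin\Dc$ and $s\in\partial h(u)$, then $\|s\|\ge\delta$.
\end{lemma}
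\begin{proof}
By Hoffman's theorem \cite{H52}, the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. This gives $\delta$, since $h$ is a maximum of finitely many affine functions and $\Dc=\{h\le0\}$. For $T=I$, the term $|x_i|-\nu_ix_i$ is at least $(1-|\nu_i|)|x_i|$, and it equals $2\max\{-\nu_ix_i,0\}$ when $|\nu_i|=1$. With \eqref{face} this justifies \eqref{delta}. Finally, if $\bar u$ is the projection of $u$ onto $\Dc$, then $\delta\|u-\bar u\|\le h(u)-h(\bar u)\le\ip{s}{u-\bar u}$.
\end{proof}

We fix such a $\delta$ and call it the \emph{margin}. Degenerate indices, those with $x_i^*=0$ and $|\nu_i|=1$, do not enter \eqref{delta}.

\subsection{Uniqueness}
The \emph{critical cone} $\Cc$ is the cone generated by $\Dc$. It is closed because $\Dc$ is a polyhedron containing $0$. The solution set of \eqref{lasso} is $x^*+(\Dc\cap\ker A)$. By compactness, $x^*$ is therefore the only solution if and only if, for some $\mu\in(0,1)$,
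\begin{equation}\label{mu}
\|u\|_H^2\ge\mu\|u\|^2\qquad\text{for all }u\in\Cc .
\end{equation}
From now on we assume uniqueness, fix such a $\mu$, and put
\[
\kappa=1/\mu,\qquad\rho=1-\mu,\qquad a=\mu/\rho=1/\rho-1 .
\]
By \eqref{pyth} and \eqref{mu},
\begin{equation}\label{cone}
\|Bu\|^2\le\rho\|u\|^2\quad\text{and}\quad\|u\|_H^2\ge a\|Bu\|^2\qquad\text{for all }u\in\Cc .
\end{equation}

We call $x^*$ \emph{strictly complementary} if $\Cc$ is a subspace. For $T=I$ this means that there is no degenerate index, which is the hypothesis of \cite{TBZ15}. In that case $\Cc$ consists of the vectors supported on the support $S$ of $x^*$, and the smallest constant $\rho$ in \eqref{cone} is the spectral radius of $I-A_S^\tr A_S/L$. In the degenerate case, \eqref{mu} does not imply that $A$ is injective on the span of $\Cc$.

\begin{lemma}\label{lem:eb}
If $u\in\R^n$ and $W\ge\max\{\delta^2,2\phi(u)\}$, then $\|Bu\|\le\sqrt\kappa\,W/\delta$.
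\end{lemma}
\begin{proof}
Write $u=\bar u+d$, where $\bar u$ is the projection of $u$ onto $\Dc$. By \eqref{cone}, $\|B\bar u\|\le\sqrt{\kappa-1}\,\|\bar u\|_H$. The Cauchy--Schwarz inequality and \eqref{pyth} give
\[
\|Bu\|\le\sqrt{\kappa-1}\,(\|u\|_H+\|d\|_H)+\|Bd\|\le\sqrt\kappa\,(\|u\|_H+\|d\|).
\]
Now $\|u\|_H\le(\|u\|_H^2+\delta^2)/(2\delta)$ and $\|d\|\le h(u)/\delta$. These two bounds add up to $(2\phi(u)+\delta^2)/(2\delta)\le W/\delta$.
\end{proof}

\subsection{ISTA and FISTA iteration}
Both methods repeat the following pass, beginning with $x_{-1}=x_0$. For $T=I$ the proximal map is $\Shr_{\lambda/L}$, applied entrywise.
\begin{center}
\begin{tabular}{@{}l@{}}\toprule
Algorithm 1: One pass with momentum $\tau_k\in[0,1]$\\ \midrule
\quad 1. $y_k=x_k+\tau_k(x_k-x_{k-1})$.\\
\quad 2. $x_{k+1}=\prox_{(\lambda/L)\|T\,\cdot\,\|_1}\bigl(y_k-\frac1LA^\tr(Ay_k-b)\bigr)$.\\ \bottomrule
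\end{tabular}
\end{center}
ISTA takes $\tau_k=0$. FISTA takes $\tau_0=0$ and $\tau_k=(t_k-1)/t_{k+1}$ for $k\ge1$, where $t_0=0$ and $t_{k+1}=\frac12\bigl(1+\sqrt{1+4t_k^2}\bigr)$. The increments $t_{k+1}-t_k$ decrease and lie in $[\frac12,1]$, and $1-\tau_k=(1+t_{k+1}-t_k)/t_{k+1}$ for $k\ge1$. Hence $\tau_k$ is nondecreasing, and for $k\ge1$
\begin{equation}\label{tk}
t_k^2-t_k=t_{k-1}^2,\qquad\frac{k+1}2\le t_k\le k,\qquad0<1-\tau_k\le\frac4{k+2}.
\end{equation}
The starting point enters our bounds only through
\[
R=\|x_0-x^*\|,\qquad Q=R/\delta .
\]

\section{Auxiliary Variables with Monotonic Behavior}\label{sec:aux}
\subsection{The iteration as a proximal recurrence}
Since the smooth part of $F$ is quadratic, step 2 is a proximal point step for $F$ in the seminorm $\|B\cdot\|$. This is the surrogate functional viewpoint of \cite{DDD04}. To use it, set
\[
u_k=x_k-x^*,\quad\phi_k=\phi(u_k),\quad z_k=Bu_k,\quad v_k=z_k-z_{k-1},\quad p_k=\tau_kv_k,\quad g_{k+1}=p_k-v_{k+1}.
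\]
By the optimality condition, Algorithm 1 is the recurrence
\begin{equation}\label{rec}
u_{k+1}=\prox_h\bigl(B^\tr(z_k+p_k)\bigr).
\end{equation}
As $z_{k-1}+p_{k-1}=z_k+g_k$, we have for $k\ge1$
\begin{equation}\label{sub}
s_k:=B^\tr(z_{k-1}+p_{k-1})-u_k=B^\tr g_k-Hu_k\in\partial h(u_k).
\end{equation}

\subsection{Properties of $W_k$}
The first monotone quantity is
\[
W_k=2\phi_k+\|p_k\|^2 .
\]
It is the usual energy of an inertial method (see, e.g., \cite{CD15}), with the velocity measured through $B$.

\begin{lemma}\label{lem:W}
For any momentum sequence in $[0,1]$ and any $k\ge1$, the following hold.

{\em(a)} $2\phi(u)\ge2\phi_k+2\ip{g_k}{Bu-z_k}+\|u-u_k\|_H^2$ for all $u$.

{\em(b)} $\ip{g_k}{z_k}\ge\|u_k\|_H^2+h(u_k)\ge\phi_k$.

{\em(c)} $W_{k-1}\ge2\phi_k+\|v_k\|^2+\|g_k\|^2+\|u_k-u_{k-1}\|_H^2\ge W_k$.

{\em(d)} If $W_{k-1}<\delta^2$, then $u_k\in\Dc$.
\end{lemma}
\begin{proof}
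(a) Add the subgradient inequality for $s_k$ to the exact expansion of $\frac12\|\cdot\|_H^2$ at $u_k$, and use $Hu_k+s_k=B^\tr g_k$.

(b) Take $u=0$ in (a).

(c) Take $u=u_{k-1}$ in (a) and add $\|p_{k-1}\|^2=\|v_k+g_k\|^2$.

(d) The matrix $[B^\tr,\,-H^{1/2}]$ has orthonormal rows. So \eqref{sub} and (c) give $\|s_k\|^2\le\|g_k\|^2+\|u_k\|_H^2\le W_{k-1}<\delta^2$. Now apply Lemma \ref{lem:margin}.
\end{proof}

\subsection{Properties of $E_k$}
For FISTA we also use the Lyapunov function of \cite{BT09}, again measured through $B$:
\[
E_k=2t_k^2\phi_k+\|\zeta_k\|^2,\qquad\zeta_k=z_k+t_{k+1}p_k .
\]
Keeping a gradient term in its decrease is an idea from \cite{SDJS22,LSY22}. In the present variables that term survives at the full step $1/L$.

\begin{lemma}\label{lem:E}
For FISTA and $k\ge1$,
\begin{equation}\label{Eid}
E_{k-1}-E_k=t_k^2\|g_k\|^2+2t_{k-1}^2\bigl(\phi_{k-1}-\phi_k+\ip{g_k}{v_k}\bigr)+2t_k\bigl(\ip{g_k}{z_k}-\phi_k\bigr).
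\end{equation}
The vectors $\zeta_k$, $z_k$ and $z_k+p_k$ have norm at most $R$ for all $k\ge0$. Moreover, for $k\ge1$,
\begin{equation}\label{Ebounds}
\sum_{j\ge1}t_j^2\|g_j\|^2\le R^2,\qquad t_k\|v_k\|\le2R,\qquad\sqrt{W_k}\le\frac{4R}{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\zeta_k=z_k+(t_k-1)v_k=z_{k-1}+t_kv_k$, and therefore $\zeta_{k-1}=\zeta_k+t_kg_k$. Squaring and using \eqref{tk} gives \eqref{Eid}. Both brackets are nonnegative by Lemma \ref{lem:W}(a),(b), and $E_0=\|z_0\|^2\le R^2$. This proves the bound on the series and $\|\zeta_k\|\le R$.

The vector $z_k$ is a convex combination of $z_{k-1}$ and $\zeta_k$, and $z_k+p_k$ is one of $z_k$ and $\zeta_k$. So both have norm at most $R$, and $t_k\|v_k\|=\|\zeta_k-z_{k-1}\|\le2R$. Finally,
\[
t_k^2W_k\le R^2-\|\zeta_k\|^2+\|\zeta_k-z_k\|^2\le2R^2+2R\|\zeta_k\|\le4R^2 .\qedhere
\]
\end{proof}

\section{Regimes}\label{sec:regimes}
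In \cite{TBZ15} the final regime is a stretch of passes with one fixed sign pattern. At a degenerate solution the pattern need not settle, so we separate the regimes by the energy instead. Let
\[
K=\min\{k\ge0:\ W_k<\delta^2\}.
\]
The passes $k\le K$ form the \emph{initial regime} and the passes $k>K$ form the \emph{final regime}. By Lemma \ref{lem:W}(c),(d), we have $u_k\in\Dc$ throughout the final regime. This section bounds $K$.

\subsection{The initial regime of ISTA}
\begin{proposition}\label{prop:KI}
For ISTA, $K\le1+\min\{Q^2,\,2Q\sqrt\kappa\}$.
\end{proposition}
\begin{proof}
Here $W_j=2\phi_j$ and $z_{j-1}=z_j+g_j$. Suppose $W_k\ge\delta^2$, and let $1\le j\le k$. By Lemma \ref{lem:W}(b),(c), $\ip{g_j}{z_j}\ge\phi_j\ge\delta^2/2$. In particular $z_j\ne0$. Lemma \ref{lem:eb} gives $\|z_j\|\le2\sqrt\kappa\,\phi_j/\delta$. Hence
\[
\|z_{j-1}\|^2\ge\|z_j\|^2+\delta^2,\qquad\|z_{j-1}\|\ge\frac{\ip{z_j+g_j}{z_j}}{\|z_j\|}\ge\|z_j\|+\frac{\delta}{2\sqrt\kappa}.
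\]
Summing over $j$ and using $\|z_0\|\le R$ yields $k\le Q^2$ and $k\le2Q\sqrt\kappa$.
\end{proof}

\subsection{The initial regime of FISTA}
FISTA can pass close to $x^*$ at high speed and leave again, so a single small value of $\phi_k$ or $g_k$ is not enough. We show that $\|g_k\|$ is at least of order $\delta/\sqrt\kappa$ \emph{on average} over a long stretch of the initial regime, and compare this with the series in \eqref{Ebounds}. The tool is a discrete form of the virial identity of mechanics, divided by the energy.

\begin{proposition}\label{prop:KF}
For FISTA, $K\le1+\min\{4Q,\,15(Q\sqrt\kappa)^{2/3}\}$.
\end{proposition}
\begin{proof}
The first bound follows from the last inequality in \eqref{Ebounds}. For the second, suppose that $\ell\ge1$ and $W_{2\ell-1}\ge\delta^2$. Put $\omega=\sqrt\kappa/\delta$, $w_k=\sqrt{W_k}$ and $J_k=\ip{z_k}{v_k}$.

Let $\ell\le k\le2\ell-1$. Then $W_k\ge\max\{\delta^2,2\phi_k,2\phi_{k+1}\}$ and $w_k\le W_k/\delta$. Lemmas \ref{lem:eb} and \ref{lem:W}(c) give
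\begin{equation}\label{sizes}
\|z_k\|,\ \|z_{k+1}\|\le\omega W_k,\qquad\|p_k\|,\ \|v_{k+1}\|\le w_k\le\omega W_k .
\end{equation}
From $p_k=v_{k+1}+g_{k+1}$ we obtain the identity
\[
\|p_k\|^2=\ip{p_k}{z_{k+1}-z_k}+\ip{p_k}{g_{k+1}}=J_{k+1}-\tau_kJ_k+\ip{g_{k+1}}{z_{k+1}+p_k}.
\]
Add the inequality $2\phi_k\le2\ip{g_k}{z_k}$, divide by $W_k$, and use \eqref{sizes}:
\begin{equation}\label{virial}
1\le\frac{J_{k+1}-\tau_kJ_k}{W_k}+2\omega\bigl(\|g_k\|+\|g_{k+1}\|\bigr).
\end{equation}

We sum \eqref{virial} over $\ell\le k\le2\ell-1$. The fractions add up to
\begin{equation}\label{abel}
\frac{J_{2\ell}}{W_{2\ell-1}}-\frac{\ip{z_\ell}{p_\ell}}{W_\ell}+\sum_{k=\ell+1}^{2\ell-1}\frac{J_k}{W_k}\Bigl(\frac{W_k}{W_{k-1}}-\tau_k\Bigr).
\end{equation}
By \eqref{sizes}, the first two terms are at most $\omega w_{2\ell-1}$ and $\omega w_\ell$ in absolute value. In the sum we have
\[
\frac{|J_k|}{W_k}\le\omega w_{k-1},\qquad\Bigl|\frac{W_k}{W_{k-1}}-\tau_k\Bigr|\le(1-\tau_k)+\frac{2(w_{k-1}-w_k)}{w_{k-1}} .
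\]
Also $\sum_{k=\ell+1}^{2\ell-1}(1-\tau_k)\le4\log2<3$ by \eqref{tk}. Thus \eqref{abel} is at most
\[
\omega\bigl(w_{2\ell-1}+w_\ell+3w_\ell+2(w_\ell-w_{2\ell-1})\bigr)\le6\omega w_\ell\le\frac{24\omega R}{\ell+1}\le\frac{12\omega R}{\sqrt\ell}.
\]
By the Cauchy--Schwarz inequality and \eqref{Ebounds}, the remaining terms of \eqref{virial} add up to at most
\[
4\omega\sum_{k=\ell}^{2\ell}\|g_k\|\le4\omega R\Bigl(\sum_{k\ge\ell}\frac4{(k+1)^2}\Bigr)^{1/2}\le\frac{8\omega R}{\sqrt\ell}.
\]
Therefore $\ell^{3/2}\le20\omega R=20Q\sqrt\kappa$. This is false for $\ell=\lfloor(20Q\sqrt\kappa)^{2/3}\rfloor+1$, so for that $\ell$ we have $K\le2\ell-1$. The claim follows since $2\cdot20^{2/3}<15$.
\end{proof}

\section{Unique Solution: Linear Convergence}\label{sec:linear}
\subsection{Contraction in the final regime}
The next two lemmas hold for any momentum sequence in $[0,1]$. We write $\sigma=\sqrt\rho$.

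\begin{lemma}\label{lem:final}
Let $k>K$. Then
\begin{equation}\label{final}
\|u_k\|^2\le2\kappa\phi_k<\kappa\delta^2,\qquad\ip{g_k}{z_k}\ge2\phi_k\ge a\|z_k\|^2,\qquad\|g_k\|^2\ge2a\phi_k ,
\end{equation}
and the following hold.

{\em(a)} If $\tau_k=0$, then $\|u_{k+1}\|\le\rho\|u_k\|$.

{\em(b)} If $\tau_k^2\le\sigma$, then $W_k\le\sigma W_{k-1}$.

{\em(c)} If $x^*$ is strictly complementary, then $W_{k+1}\le\rho W_k$.
\end{lemma}
\begin{proof}
Since $u_k\in\Dc$, we have $2\phi_k=\|u_k\|_H^2$. The first two parts of \eqref{final} follow from \eqref{mu}, \eqref{cone} and Lemma \ref{lem:W}(b). The third follows from $(2\phi_k)^2\le\|g_k\|^2\|z_k\|^2\le2\phi_k\|g_k\|^2/a$.

(a) By \eqref{sub}, $u_{k+1}+s_{k+1}=B^\tr z_k$, and $\ip{s_{k+1}}{u_{k+1}}\ge h(u_{k+1})\ge0$. So \eqref{cone} gives $\|u_{k+1}\|^2\le\ip{z_k}{z_{k+1}}\le\rho\|u_k\|\|u_{k+1}\|$.

(b) By Lemma \ref{lem:W}(c) and \eqref{final}, $\sigma W_{k-1}\ge2\sigma(1+a)\phi_k+\sigma\|v_k\|^2$. This is at least $W_k$ because $\sigma(1+a)=1/\sigma\ge1$.

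(c) Now $u_{k+1}-u_k\in\Cc$, so $\|u_{k+1}-u_k\|_H^2\ge a\|v_{k+1}\|^2$. Lemma \ref{lem:W}(c) and \eqref{final} give $W_k\ge(1+a)(2\phi_{k+1}+\|v_{k+1}\|^2)\ge W_{k+1}/\rho$.
\end{proof}

At a degenerate solution the difference of two iterates can leave $\Cc$, and the proof of (c) breaks down. When the momentum is close to $1$ we therefore add a cross term to the energy. This is a familiar device for damped oscillators; the coefficients below are chosen to give the best exponent. Let
\[
e=\frac1\sigma-1,\qquad c=\frac{e(e+a)}2,\qquad V_k=W_k-e\ip{z_k}{p_k}+c\|z_k\|^2 .
\]
Note that $a=e(2+e)$ and $c=e^2(3+e)/2$.

\begin{lemma}\label{lem:V}
Let $k>K$. Then $2\phi_k\le V_k\le2W_k/\sigma$. If $\tau_k^2\ge\sigma$, then $V_k\le\sigma V_{k-1}$.
\end{lemma}
\begin{proof}
We omit the index $k$ on $\phi,z,v,p,g,\tau$. Since $c\ge e^2/4$,
\[
V_k=2\phi+\|p-\tfrac e2z\|^2+\bigl(c-\tfrac{e^2}4\bigr)\|z\|^2\ge2\phi .
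\]
Since $c+e^2/4\le ea$, \eqref{final} gives
\[
V_k\le2\phi+2\|p\|^2+\bigl(c+\tfrac{e^2}4\bigr)\|z\|^2\le2(1+e)\phi+2\|p\|^2\le2W_k/\sigma .
\]

For the contraction, use $z_{k-1}=z-v$, $p_{k-1}=v+g$ and Lemma \ref{lem:W}(c):
\[
V_{k-1}\ge2\phi+\|v\|^2+\|g\|^2-e\ip{z-v}{v+g}+c\|z-v\|^2 .
\]
Subtract $(1+e)V_k$ and complete a square, using $2c=e^2+ea$:
\begin{align*}
V_{k-1}-(1+e)V_k\ge{}&\bigl\|g+\tfrac e2v-az\bigr\|^2+\Bigl[(2a-e)\ip gz-2e\phi-(a^2+ec)\|z\|^2\Bigr]\\
&+\Bigl((1+e)(1-\tau^2)+c-\tfrac{e^2}4\Bigr)\|v\|^2-e(1+e)(1-\tau)\ip zv .
\end{align*}
By \eqref{final} and $a\ge e$, the square bracket is at least
\[
\bigl((2a-2e)a-a^2-ec\bigr)\|z\|^2=\tfrac12e^3(1+e)\|z\|^2 .
\]
Dropping nonnegative terms and dividing by $1+e=1/\sigma$, we get
\[
\sigma V_{k-1}-V_k\ge\tfrac12e^3\|z\|^2-e(1-\tau)\ip zv+(1-\tau^2)\|v\|^2 .
\]
This quadratic form is nonnegative if $1-\tau\le2e(1+\tau)$. That holds because $1-\tau\le1-\tau^2\le1-\sigma\le e$.
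\end{proof}

\subsection{Local linear convergence with explicit onset}
We can now state the main results. For $T=I$, the inclusion $x_k-x^*\in\Dc$ in them is the support and sign condition \eqref{face}.

\begin{theorem}\label{thm:ista}
Let \eqref{lasso} have a unique solution $x^*$, and run ISTA from any $x_0$. Then $K\le1+\min\{Q^2,\,2Q\sqrt\kappa\}$, and for all $k>K$ we have $x_k-x^*\in\Dc$ and
\[
\|x_k-x^*\|\le\sqrt\kappa\,\delta\,\rho^{\,k-K-1}.
\]
\end{theorem}
\begin{proof}
Combine Proposition \ref{prop:KI}, \eqref{final} at pass $K+1$, and Lemma \ref{lem:final}(a).
\end{proof}

\begin{theorem}\label{thm:fista}
Let \eqref{lasso} have a unique solution $x^*$, and run FISTA from any $x_0$. Then
\[
K\le1+\min\bigl\{4Q,\ 15(Q\sqrt\kappa)^{2/3}\bigr\},
\]
and for all $k>K$ we have $x_k-x^*\in\Dc$ and
\begin{equation}\label{quarter}
\|x_k-x^*\|\le\sqrt{2\kappa}\,\delta\,\rho^{(k-K-2)/4},\qquad F(x_k)-F(x^*)\le L\delta^2\rho^{(k-K-2)/2}.
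\end{equation}
If $x^*$ is strictly complementary, then for all $k>K$
\begin{equation}\label{half}
\|x_k-x^*\|\le\sqrt\kappa\,\delta\,\rho^{(k-K-1)/2}.
\end{equation}
\end{theorem}
\begin{proof}
The bound on $K$ is Proposition \ref{prop:KF}. Let $j$ be the least index with $j\ge K+1$ and $\tau_{j+1}^2>\sigma$. For $K<k\le j$, Lemma \ref{lem:final}(b) gives $2\phi_k\le W_k\le\delta^2\sigma^{k-K-1}$. For $k>j$ we have $\tau_k^2>\sigma$, because $\tau_k$ is nondecreasing. Lemma \ref{lem:V} then gives
\[
2\phi_k\le V_k\le\sigma^{k-j}V_j\le2\sigma^{k-j-1}W_j\le2\delta^2\sigma^{k-K-2}.
\]
So $\phi_k\le\delta^2\sigma^{k-K-2}$ for all $k>K$, and \eqref{quarter} follows from $\|u_k\|^2\le2\kappa\phi_k$. Under strict complementarity, Lemma \ref{lem:final}(c) gives $2\phi_k\le W_k\le\delta^2\rho^{k-K-1}$, and hence \eqref{half}.
\end{proof}

Under the hypotheses of \cite{TBZ15}, these theorems also bound the pass at which the sign pattern becomes fixed. The linear rate is in force from pass $K+1$, whether or not this has happened.

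\begin{corollary}
Let $T=I$ and let $x^*\ne0$ be unique and strictly complementary. Let $x_{\min}$ be the least absolute value of a nonzero entry of $x^*$. For both methods, $\sign(x_k)=\sign(x^*)$ whenever
\[
k>K+1+2\kappa\log\max\{1,\sqrt\kappa\,\delta/x_{\min}\}.
\]
\end{corollary}
\begin{proof}
By \eqref{face}, $x_k$ vanishes off the support of $x^*$. Since $\rho\le\exp(-1/\kappa)$, the theorems give $\|x_k-x^*\|<x_{\min}$.
\end{proof}

\section{Acceleration}\label{sec:accel}
Tao, Boley and Zhang observed that FISTA reaches the final regime sooner, whereas ISTA is faster inside it. The results above quantify both effects in the worst case. For $Q\ge\kappa$, momentum shortens the initial regime from order $Q\sqrt\kappa$ to order $(Q\sqrt\kappa)^{2/3}$. The global rates $O(1/k)$ and $O(1/k^2)$ might suggest a square root here, but Example 1 below rules this out. In the final regime, FISTA matches the guaranteed decay of ISTA with four times as many passes, or twice as many under strict complementarity.

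The hybrid method proposed in \cite{TBZ15}, which changes from FISTA to ISTA, has the better bound in each regime. This needs no strict complementarity.

\begin{proposition}
Let \eqref{lasso} have a unique solution, and let $k_0\ge2+\min\{4Q,\,15(Q\sqrt\kappa)^{2/3}\}$ be an integer. Use the FISTA momentum for $k<k_0$ and $\tau_k=0$ for $k\ge k_0$. Then $\|x_k-x^*\|\le\sqrt\kappa\,\delta\,\rho^{k-k_0}$ for all $k\ge k_0$.
\end{proposition}
\begin{proof}
The values $W_k$ with $k<k_0$ are those of FISTA, so $K<k_0$ by Proposition \ref{prop:KF}. Apply \eqref{final} and Lemma \ref{lem:final}(a).
\end{proof}

Since $Q$ and $\kappa$ depend on $x^*$, this is a complexity bound and not a practical switching test.

\section{Examples}\label{sec:examples}
In all examples $L=\lambda=1$ and $\mu$ is the largest constant in \eqref{mu}. When $T=I$, the margin is given by \eqref{delta}.

\medskip\noindent{\bf Example 1.} The first example shows that both onset bounds are sharp up to absolute constants, even under strict complementarity.

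\begin{proposition}\label{prop:lower}
Let $\kappa>1$ and $Q\ge10^4$. For each method there are a LASSO problem with $n=4$ and a starting point having these parameters, such that the solution is unique and strictly complementary and $x_k-x^*\notin\Dc$ at some pass
\[
k\ge\Bigl\lfloor\tfrac1{10}\min\{Q^2,Q\sqrt\kappa\}\Bigr\rfloor\ \text{ for ISTA},\qquad k\ge\Bigl\lfloor\tfrac1{20}\min\{Q,(Q\sqrt\kappa)^{2/3}\}\Bigr\rfloor\ \text{ for FISTA}.
\]
If $\kappa\le Q^2/25$ for ISTA, or $\kappa\le Q$ for FISTA, then also $\|x_k-x^*\|>2\sqrt\kappa\,\delta$ at that pass.
\end{proposition}
\begin{proof}
We first work in three variables, under the stated restriction on $\kappa$. Let
\[
B=\bigl(\sqrt{\rho/2},\,-\sqrt{\rho/2},\,\sqrt\mu\bigr),\quad A=I-B^\tr B,\quad\nu=(1,1,0)^\tr,\quad x^*=(Q+1)\nu,\quad b=Ax^*+\nu .
\]
Then $A=H$ is an orthogonal projector with $A\nu=\nu$, so the optimality condition holds. We have $\delta=1$ and $\Cc=\R^2\times\{0\}$, and the best constant in \eqref{mu} is $\mu$. Start at $x_0=x^*+QB^\tr$, so that $R=z_0=Q$.

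The auxiliary variables are now scalars. Put $q_k=z_k+p_k$. We have $|q_k|\le Q$, by Lemma \ref{lem:E} for FISTA and because $|z_k|$ is nonincreasing for ISTA. Hence $\prox_h$ acts in \eqref{rec} as the identity on the first two entries and as $\Shr_1$ on the third. If $\pi_k$ is the projection of $\sqrt\mu\,q_{k-1}$ onto $[-1,1]$, then for $k\ge1$
\[
s_k=(0,0,\pi_k)^\tr,\qquad u_k=B^\tr q_{k-1}-s_k,\qquad g_k=\sqrt\mu\,\pi_k .
\]
Since $HB^\tr=0$ and $\ip{s_k}{u_k}=h(u_k)$, it follows from \eqref{sub} that
\begin{equation}\label{huber}
|g_k|\le\sqrt\mu,\qquad g_kz_k-\phi_k=\tfrac12\|u_k\|_H^2\le\tfrac12 .
\end{equation}
If $u_k\in\Dc$, then $|q_{k-1}|\le\sqrt\kappa$ and $z_k=\rho q_{k-1}$. Also $\|u_k\|\ge|z_k|$. So both conclusions hold at any pass $k\ge1$ with $|z_k|>2\sqrt\kappa$.

(a) \emph{ISTA with $\kappa\le Q^2/25$.} By \eqref{huber}, $z_k\ge Q-k\sqrt\mu$. At $k=\lfloor Q\sqrt\kappa/2\rfloor$ this is at least $Q/2>2\sqrt\kappa$.

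(b) \emph{FISTA with $\kappa\le Q$.} Let $P=(Q\sqrt\kappa)^{2/3}$. Then $\mu P^3=Q^2$ and $100\sqrt\kappa\le\sqrt{Q\kappa}\le P\le Q$. We first show that $E_j$ stays large for $j\le P/10$.

For $k\ge2$, Lemma \ref{lem:W}(a) at pass $k-1$ bounds the first bracket in \eqref{Eid} by $(g_k-g_{k-1})v_k$. Put $d_k=t_{k-1}^2v_k$, so that $d_1=0$. Since $t_k^2\tau_k=t_{k-1}^2t_k/t_{k+1}$, we get from \eqref{Ebounds} and \eqref{huber}
\[
|d_{k+1}-d_k|=\Bigl|t_k^2g_{k+1}+t_{k-1}^2\frac{t_{k+1}-t_k}{t_{k+1}}\,v_k\Bigr|\le k^2\sqrt\mu+2Q .
\]
Summation by parts gives
\[
\sum_{k=2}^j(g_k-g_{k-1})d_k=\sum_{k=1}^{j-1}(g_j-g_k)(d_{k+1}-d_k)\le2\mu j^3+4jQ\sqrt\mu .
\]
Now sum \eqref{Eid} and use \eqref{huber}. For $1\le j\le P/10$,
\begin{equation}\label{large}
Q^2-E_j\le5\mu j^3+j^2+8jQ\sqrt\mu\le Q^2\Bigl(\frac1{200}+\frac1{100}+\frac{0.8}{\sqrt P}\Bigr)<\frac{Q^2}2 .
\end{equation}

Let $\ell=\lfloor P/20\rfloor\ge4\sqrt\kappa$, and suppose that $|z_k|\le2\sqrt\kappa$ for $\ell\le k\le2\ell$. We claim that $|v_j|\le1$ for some $j$ with $\ell<j\le2\ell$. If no two consecutive terms of $v_{\ell+1},\dots,v_{2\ell}$ have opposite signs, then either one of them is zero or their absolute values add up to $|z_{2\ell}-z_\ell|\le\ell$. If $v_{j-1}v_j<0$, then $v_j=\tau_{j-1}v_{j-1}-g_j$ gives $|v_j|\le|g_j|\le1$. This proves the claim.

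For this $j$ we have $\phi_j\le g_jz_j\le2$ and $|\zeta_j|\le2\sqrt\kappa+t_j\le5\ell/2$. Hence $E_j\le23\ell^2\le23Q^2/400$, contradicting \eqref{large}. So $|z_k|>2\sqrt\kappa$ for some $k\ge\ell$.

(c) \emph{General $\kappa$.} Use the construction above with $\min\{\kappa,Q^2/25\}$ for ISTA, or $\min\{\kappa,Q\}$ for FISTA, in place of $\kappa$. Append a decoupled fourth variable with $A_{44}=\kappa^{-1/2}$ and $b_4=\kappa^{-1/2}+\kappa^{1/2}$, and start it at its optimal value $1$. It never moves, $L$, $\delta$ and $R$ are unchanged, and the best constant in \eqref{mu} becomes $1/\kappa$.
\end{proof}

The other two examples concern the rate. In them FISTA spirals around a degenerate solution and changes its active set at every pass. The use of regular polygons is borrowed from the cycles that Goujaud, Taylor and Dieuleveut \cite{GTD23} constructed for the heavy ball method. Our spirals are only shown to attract when $\tau_k$ is near $1$, while FISTA starts at rest with $\tau_0=0$. The next lemma bridges this gap with seven extra variables.

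Take matrices $T_0$ and $B_0\in\R^{2\times n_0}$ with $\|B_0\|<1$. Let $\Pi$ be the projection onto $\Cc_0=\{u:T_0u\ge0\}$, and put
\[
\rho=\max\{\|B_0u\|^2:\ u\in\Cc_0,\ \|u\|=1\},\qquad\Psi(y)=B_0\Pi(B_0^\tr y).
\]
Suppose that $\Psi$ commutes with the rotation $\Theta$ through an angle $\theta$, and that $\Psi(y)=Gy$ on an open cone $\Sigma\subset\R^2\setminus\{0\}$, for some matrix $G$. Define
\[
N(\tau)=\begin{pmatrix}(1+\tau)G\Theta^{-1}&-\tau G\Theta^{-2}\\ I&0\end{pmatrix},\qquad Z(\gamma)=2\gamma\Theta^{-1}-\Theta^{-2}=\begin{pmatrix}X(\gamma)&Y(\gamma)\\-Y(\gamma)&X(\gamma)\end{pmatrix},
\]
where $X(\gamma)=2\gamma\cos\theta-\cos2\theta$ and $Y(\gamma)=2(\gamma-\cos\theta)\sin\theta$. If $G=\diag(\rho,\rho')$, the characteristic polynomial of $N(1)$ is
\begin{equation}\label{char}
\det\bigl(\gamma^2I-GZ(\gamma)\bigr)=\bigl(\gamma^2-\rho X(\gamma)\bigr)\bigl(\gamma^2-\rho'X(\gamma)\bigr)+\rho\rho'Y(\gamma)^2 .
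\end{equation}

\begin{lemma}\label{lem:launch}
Suppose that $N(1)$ has a simple eigenvalue $r\in(0,1)$ exceeding the moduli of its other eigenvalues, and that $Z(r)Gy=r^2y$ for some $y\in\Sigma$. Then there is a problem \eqref{lasso} with $T=\diag(T_0,I_7)$, a unique solution and $\mu=1-\rho$, on which FISTA from a suitable starting point satisfies
\[
\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\ge r .
\]
\end{lemma}
\begin{proof}
For any sequence $(w_k)$ write $\bar w_k=w_k+\tau_k(w_k-w_{k-1})$. The proof has three steps.

(a) \emph{A trapping set.} Consider $w_{k+1}=\Psi(\bar w_k)$ in $\R^2$, and put $U_k=(\Theta^{-k}w_k,\Theta^{1-k}w_{k-1})$. If
\begin{equation}\label{sector}
\Theta^{-k-1}\bar w_k=\bigl[(1+\tau_k)\Theta^{-1},\ -\tau_k\Theta^{-2}\bigr]U_k\in\Sigma ,
\end{equation}
then $U_{k+1}=N(\tau_k)U_k$. The vector $U^*=(Gy/r,Gy/r^2)$ is an eigenvector of $N(1)$ for $r$, and $[2\Theta^{-1},-\Theta^{-2}]U^*=y$. On the complementary invariant subspace choose a norm $\|\cdot\|_*$ in which $N(1)$ has norm $r'<r$. With $U'$ ranging over that subspace, let
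\[
\Uc=\{\alpha U^*+U':\ 0<\alpha<1,\ \|U'\|_*<\eta\alpha\}.
\]
This set is open and bounded. Fix $\eta>0$ so small that $U_k\in\Uc$ implies \eqref{sector} for all large $k$. For such $k$ and $U_k$,
\[
\alpha_{k+1}=\bigl(r+O(1-\tau_k)\bigr)\alpha_k,\qquad\|U'_{k+1}\|_*\le\bigl(r'\eta+O(1-\tau_k)\bigr)\alpha_k ,
\]
uniformly on $\Uc$. So there is a $k_0\ge2$ with the following property. If $U_k\in\Uc$ for one $k\ge k_0$, then this remains true afterwards, and $\limsup\|w_k\|^{1/k}=r$.

(b) \emph{Two timed impulses.} The existence of $r>0$ forces $\rho>0$. Pick a transcendental $\rho_0$ with $0<\rho_0<\min\{\rho,1/3\}$, and let $\xi_{-1}=\xi_0=1$ and $\xi_{k+1}=\rho_0\bar\xi_k$. With $M_k=\max\{|\xi_k|,|\xi_{k-1}|\}$ we have $|\bar\xi_k|\le3M_k$, so $M_k$ is nonincreasing and tends to $0$. Each $\bar\xi_k$ is a polynomial in $\rho_0$ of degree exactly $k$ with algebraic coefficients. Hence the numbers $|\bar\xi_k|$ are nonzero and distinct, and each is isolated from the others.

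For $0<d<l$, the function $\Shr_{l-d}-2\Shr_l+\Shr_{l+d}$ is nonzero at $\pm l$ and vanishes at distance at least $d$ from $\{l,-l\}$. Also $\Shr_l(\xi)=l\Shr_1(\xi/l)$. Use two such functions, with $l=|\bar\xi_{k_0-2}|$ and $l=|\bar\xi_{k_0-1}|$ and small $d$. We obtain $\beta_1,\dots,\beta_6>0$ and $c_1,\dots,c_6\in\R^2$ for which $\sum_ic_i\Shr_1(\beta_i\bar\xi_k)$ takes any prescribed values at $k=k_0-2$ and $k=k_0-1$, and vanishes for all other $k$.

Now consider the following system with a parameter $\epsilon\ge0$, started from $w_{-1}=w_0=0$ and $\xi_{-1}=\xi_0=1$:
\begin{equation}\label{forced}
\begin{gathered}
w_{k+1}=\Psi(\bar w_k)+\sum_ic_i\psi_{ik},\qquad\xi_{k+1}=\rho_0\bar\xi_k+\epsilon^2\sum_i\beta_i\psi_{ik},\\
\psi_{ik}=\Shr_1\bigl(\beta_i\bar\xi_k+\epsilon^2\ip{c_i}{\bar w_k}\bigr).
\end{gathered}
\end{equation}
Prescribe the two values so that $U_{k_0}\in\Uc$ when $\epsilon=0$. Then for some $k_1\ge k_0$,
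\[
U_{k_1}\in\Uc,\qquad M_{k_1}<1,\qquad3M_{k_1}\max_i\beta_i<\tfrac12 .
\]
By continuity over finitely many passes, these conditions also hold for all small $\epsilon>0$. Since $\Uc$ is bounded, for small $\epsilon$ they imply that all $\psi_{ik_1}$ vanish, and so they hold again at $k_1+1$. By induction, $\psi_{ik}=0$ for all $k\ge k_1$. For small $\epsilon$ we conclude that $\limsup\|w_k\|^{1/k}=r$, that $|\bar\xi_k|\le4$ for all $k$, and that $\bar w_k$ is bounded uniformly in $k$ and $\epsilon$.

(c) \emph{Realization by FISTA.} Let
\[
B=\begin{pmatrix}B_0&0&\epsilon c_1&\cdots&\epsilon c_6\\0&\sqrt{\rho_0}&\epsilon\beta_1&\cdots&\epsilon\beta_6\end{pmatrix},\qquad A=(I-B^\tr B)^{1/2}.
\]
For small $\epsilon>0$ we have $\|B\|<1$, so $A$ is invertible. Also $L=1$, because $B$ has a nontrivial kernel. Split the variables into blocks of sizes $n_0$, $1$ and $6$, and let $\mathbf1$ have one entry $1$ for each row of $T_0$. Put
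\[
x^*=(0,4/\epsilon,0),\quad\nu=(\mathbf1,1,0),\quad b=Ax^*+A^{-1}T^\tr\nu,\quad x_0=x^*+\bigl(0,1/(\epsilon\sqrt{\rho_0}),0\bigr).
\]
Then $x^*$ is the unique solution and $\Cc=\Cc_0\times\R\times\{0\}$. The maximum of $\|Bu\|^2$ over unit vectors of $\Cc$ is $\max\{\rho,\rho_0\}=\rho$.

The map $\prox_h$ acts blockwise. On the last block it is $\Shr_1$. On the middle block it is the identity on $[-4/\epsilon,\infty)$. On the first block it equals $\Pi$ in a neighborhood of $0$ that depends only on $T_0$. Indeed, $I-\prox$ is nonexpansive and fixes $0$, so by Lemma \ref{lem:margin} the proximal point of a small vector lies in $\Cc_0$, where this block of $h$ vanishes. Substituting in \eqref{rec}, we find by induction that $z_k=(\epsilon w_k,\xi_k/\epsilon)$ with $(w_k,\xi_k)$ given by \eqref{forced}, provided $\epsilon$ is small. Finally $\|x_k-x^*\|\ge\|z_k\|\ge\epsilon\|w_k\|$.
\end{proof}

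\noindent{\bf Example 2.} A cone over a polygon with many sides shows that the fourth root in \eqref{quarter} is optimal for the class \eqref{lasso}.

\begin{proposition}
For every $\vartheta>1/4$ there are a problem \eqref{lasso} with a unique solution and a starting point for which FISTA satisfies $\limsup\|x_k-x^*\|^{1/k}>\rho^\vartheta$.
\end{proposition}
\begin{proof}
Let $\theta=2\pi/\ell$ with $\ell$ a large integer. Let $\Gamma(p)=\max_j\ip{f_j}{p}$ be the gauge of the regular polygon with vertices $\Theta^j(1,0)^\tr$. For $\alpha>0$ and $0<\beta<1$ take
\[
\Cc_0=\{(p,s)\in\R^2\times\R:\ s\ge\alpha\ip{f_j}p\text{ for all }j\},\qquad B_0=(\beta I_2,\ 0).
\]
Since $\Gamma(p)\ge\|p\|$ with equality at the vertices, $\rho=\beta^2/(1+\alpha^2)$. We have $\Psi(y)=\beta p$, where $p$ minimizes $\|p-\beta y\|^2+\alpha^2\Gamma(p)^2$. So $\Psi$ commutes with $\Theta$. The minimizer is characterized by $\beta y-p\in\alpha^2\Gamma(p)\,\partial\Gamma(p)$, and $\partial\Gamma(1,0)=\{1\}\times[-\tan\frac\theta2,\tan\frac\theta2]$. It follows that $G=\diag(\rho,0)$ on
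\[
\Sigma=\bigl\{y:\ |y_2|<(1-\rho/\beta^2)\,y_1\tan\tfrac\theta2\bigr\}.
\]

Fix $\chi\in(0,1/4)$ with $\frac12-\chi<\vartheta$. Put $r=\cos\theta+\chi\theta^2$, $X=X(r)$ and $Y=Y(r)$. Then
\[
X-r^2=\sin^2\theta-\chi^2\theta^4,\qquad Y=2\chi\theta^2\sin\theta .
\]
Because $\chi<1/4$, for large $\ell$ we have $0<r<1$ and $0<Y<(X-r^2)\tan\frac\theta2$. We can therefore take $\beta$ close to $1$, and then $\alpha$, so that $\rho=r^2/X$ and $y=(X,-Y)^\tr\in\Sigma$. This $y$ satisfies $Z(r)Gy=r^2y$.

By \eqref{char}, the eigenvalues of $N(1)$ are $r$, $r\cos2\theta/X$, $0$ and $0$. Since $0<\cos2\theta<r^2<X$, Lemma \ref{lem:launch} applies. As $\ell\to\infty$ we have $1-\rho\sim\theta^2$ and $1-r\sim(\frac12-\chi)\theta^2$. Hence $\log r/\log\rho<\vartheta$ for large $\ell$, which means $r>\rho^\vartheta$.
\end{proof}

\noindent{\bf Example 3.} The last example shows that the factor $\rho^{1/2}$ of \cite{TBZ15} and \eqref{half} requires strict complementarity even when $T=I$.

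\begin{proposition}
There are a LASSO problem with $n=12$ and a unique solution, and a starting point, for which FISTA satisfies $\limsup\|x_k-x^*\|^{1/k}\ge3/8>\rho^{1/2}$.
\end{proposition}
\begin{proof}
Let $\theta=72^\circ$ and $T_0=I_5$. Let the columns of $B_0$ be $\sqrt\beta f_j$ for $0\le j\le4$, where $f_j$ is the unit vector at angle $(2j+1)36^\circ$. Then $\Psi(y)=\beta\sum_j\max\{\ip{f_j}y,0\}f_j$ commutes with $\Theta$. On $\Sigma=\{|y_2|<y_1\tan18^\circ\}$ only the vectors at $\pm36^\circ$ contribute, so $G=2\beta\diag(\cos^236^\circ,\sin^236^\circ)$.

The number $\rho$ is the maximum of $\|\Pi(B_0^\tr y)\|^2=\ip y{\Psi(y)}$ over unit vectors $y$. On $\Sigma$ and its rotations the maximum is $2\beta\cos^236^\circ>1.3\beta$. Any other unit $y$ makes an angle $\varphi\le18^\circ$ with some $f_j$, and there the value is
\[
\beta\bigl((1+2\cos^272^\circ)\cos^2\varphi+2\sin^272^\circ\sin^2\varphi\bigr)\le5\beta/4 .
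\]
Thus $\rho=2\beta\cos^236^\circ$ and $G=\diag(\rho,\iota\rho)$, with $\iota=\tan^236^\circ=5-2\sqrt5$.

Take $r=3/8$, so that $X=X(r)\approx1.04078$ and $Y=Y(r)\approx0.12551$. Choose $\beta$ so that $\rho=r^2/q$, where
\[
q=\tfrac12(1+\iota)X+\sqrt{\tfrac14(1-\iota)^2X^2-\iota Y^2}\approx1.02323 .
\]
Then $\|B_0\|^2=5\beta/2<0.27$, and $r>\rho^{1/2}$ because $q>1$. Since $(q-X)(q-\iota X)+\iota Y^2=0$, the number $r$ is a root of \eqref{char}. The equation $Z(r)Gy=r^2y$ holds for $y=(1,y_2)^\tr$ with $y_2=(q-X)/(\iota Y)\approx-0.2649$. This $y$ lies in $\Sigma$, as $\tan18^\circ>0.32$.

With $\gamma=rw$, the polynomial \eqref{char} equals $r^4(w-1)(w^3+a_2w^2+a_1w+a_0)$, where to within $10^{-4}$
\[
a_2=0.6539,\qquad a_1=-0.2705,\qquad a_0=-0.5042 .
\]
The cubic is below $-0.02$ at $w=0.7$ and above $0.2$ at $w=0.8$, so it has a root between these points. Its other two roots then have product in $(0.62,0.73)$ and sum in $(-1.46,-1.35)$. The product is less than $1$, and the absolute value of the sum is less than $1$ plus the product, so both lie in the open unit disk. Hence $r$ is simple and dominant, and Lemma \ref{lem:launch} applies.
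\end{proof}

\section{Conclusion}
Uniqueness of the solution is enough for ISTA and FISTA to converge linearly on \eqref{lasso} from an explicitly bounded pass onward. In the worst case the initial regime lasts $\min\{Q^2,Q\sqrt\kappa\}$ passes for ISTA and $\min\{Q,(Q\sqrt\kappa)^{2/3}\}$ passes for FISTA, up to absolute constants, and these lengths occur for the ordinary LASSO. In the final regime, degeneracy leaves the ISTA factor $\rho$ unchanged. It changes the guaranteed FISTA factor from $\rho^{1/2}$ to $\rho^{1/4}$, and this exponent is optimal for the generalized LASSO. For degenerate problems with $T=I$ we have shown only that the best exponent lies in $[1/4,1/2)$. Its exact value is left open.

\begin{thebibliography}{99}\small
\bibitem{ADLR24} J.-F. Aujol, C. Dossal, H. Labarri\`ere, and A. Rondepierre, \emph{Strong convergence of FISTA iterates under H\"olderian and quadratic growth conditions}, arXiv:2407.17063, 2024.
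\bibitem{BCL23} C. Bao, L. Chen, and J. Li, \emph{The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter}, arXiv:2308.14080, 2023.
\bibitem{BT09} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp. 183--202.
\bibitem{BLN18} Y. Bello-Cruz, G. Li, and T. T. A. Nghia, \emph{On the Q-linear convergence of forward-backward splitting method and uniqueness of optimal solution to Lasso}, arXiv:1806.06333, 2018.
\bibitem{BL08} K. Bredies and D. A. Lorenz, \emph{Linear convergence of iterative soft-thresholding}, J. Fourier Anal. Appl., 14 (2008), pp. 813--837.
\bibitem{CD15} A. Chambolle and C. Dossal, \emph{On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''}, J. Optim. Theory Appl., 166 (2015), pp. 968--982.
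\bibitem{DDD04} I. Daubechies, M. Defrise, and C. De Mol, \emph{An iterative thresholding algorithm for linear inverse problems with a sparsity constraint}, Comm. Pure Appl. Math., 57 (2004), pp. 1413--1457.
\bibitem{DILY26} M. D\'iaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, \emph{Active set identification and rapid convergence for degenerate primal-dual problems}, arXiv:2602.10436, 2026.
\bibitem{GTD23} B. Goujaud, A. Taylor, and A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291, 2023.
\bibitem{HYZ08} E. T. Hale, W. Yin, and Y. Zhang, \emph{Fixed-point continuation for $\ell_1$-minimization: Methodology and convergence}, SIAM J. Optim., 19 (2008), pp. 1107--1130.
\bibitem{H52} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263--265.
\bibitem{JM17} P. R. Johnstone and P. Moulin, \emph{Local and global convergence of a general inertial proximal splitting scheme}, arXiv:1602.02726, 2016.
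\bibitem{LSY22} B. Li, B. Shi, and Y.-X. Yuan, \emph{Proximal subgradient norm minimization of ISTA and FISTA}, arXiv:2211.01610, 2022.
\bibitem{LSY24} B. Li, B. Shi, and Y.-X. Yuan, \emph{Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity}, SIAM J. Optim., 34 (2024), pp. 2150--2168.
\bibitem{LFP17} J. Liang, J. Fadili, and G. Peyr\'e, \emph{Activity identification and local linear convergence of Forward--Backward-type methods}, SIAM J. Optim., 27 (2017), pp. 408--437; arXiv:1503.03703.
\bibitem{NSH19} J. Nutini, M. Schmidt, and W. Hare, \emph{``Active-set complexity'' of proximal gradient: How long does it take to find the sparsity pattern?}, Optim. Lett., 13 (2019), pp. 645--655.
\bibitem{SDJS22} B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, \emph{Understanding the acceleration phenomenon via high-resolution differential equations}, Math. Program., 195 (2022), pp. 79--148.
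\bibitem{SJNS19} Y. Sun, H. Jeong, J. Nutini, and M. Schmidt, \emph{Are we there yet? Manifold identification of gradient-related proximal methods}, in Proc. AISTATS, PMLR 89, 2019, pp. 1110--1119.
\bibitem{TBZ15} S. Tao, D. Boley, and S. Zhang, \emph{Local linear convergence of ISTA and FISTA on the LASSO problem}, arXiv:1501.02888, 2015.
\bibitem{T96} R. Tibshirani, \emph{Regression shrinkage and selection via the lasso}, J. Roy. Statist. Soc. Ser. B, 58 (1996), pp. 267--288.
\bibitem{TT11} R. J. Tibshirani and J. Taylor, \emph{The solution path of the generalized lasso}, Ann. Statist., 39 (2011), pp. 1335--1371.
\end{thebibliography}

\end{document}
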